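# Admissible and Inadmissible Omnibus Tests of Goodness-of-Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which omnibus tests of a simple continuous null hypothesis can be improved against all alternatives at once. It makes three contributions.

The first is a finite-sample criterion for tests that reject for large values of a continuous symmetric statistic. Against absolutely continuous alternatives, such a test is admissible if and only if almost no rejected sample is an average of accepted resamples of itself. At most countably many critical values are excepted.

The second concerns reweighted Anderson-Darling tests with weights $[t(1-t)]^{-\gamma}$. They are admissible at all sample sizes and levels exactly when $1\le\gamma\le2$, the range from the Anderson-Darling weights to the Zhang weights. Their circularized versions are admissible for every $\gamma$.

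The third is to show that Birnbaum's convexity criterion fails in the infinite-dimensional Gaussian limit. Let $Y_k$ be the periodogram ordinates, $p>1/2$ and $1/2\le\beta\le1$. The test based on the centered series $\sum k^{-p}Y_k^\beta$ has a convex, though not necessarily closed, acceptance region. Yet it is admissible if and only if $p>1$ or $\beta=1$. In all other cases, a test of the same size $\alpha$ is strictly more powerful against every alternative, and its largest gain can be made arbitrarily close to $1-\alpha$.

## 1 Introduction

Deciding whether independent observations $X_1,\dots,X_n$ follow a specified continuous distribution $F$ is one of the oldest problems in statistics. Its many solutions include Pearson's chi-square test, the Cramér-von Mises and Kolmogorov-Smirnov tests, the test of Anderson and Darling (1952), and the likelihood-ratio tests of Zhang (2002). A new test is usually supported by simulations in which it beats the older ones.

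Let $U_{(1)}\le\dots\le U_{(n)}$ be the sorted values of $U_i=F(X_i)$, and let $\mu_i=i/(n+1)$. Liu (2023) studied the reweighted Anderson-Darling statistics

$$R_n^2(w)=2\sum_{i=1}^n w_i\,\mu_i(1-\mu_i)\,\mathrm{KL}(\mu_i,U_{(i)}),\qquad \mathrm{KL}(\mu,u)=\mu\ln\frac{\mu}{u}+(1-\mu)\ln\frac{1-\mu}{1-u}.\tag{1.1}$$

Up to the choice of the $\mu_i$, the weights $w_i=[\mu_i(1-\mu_i)]^{-\gamma}$ give Anderson-Darling for $\gamma=1$ and Zhang's $Z_A$ for $\gamma=2$. Liu argued for $\gamma=2$ by a minimum-variance principle. He also introduced circularization, which pools a statistic over the cyclic shifts of the spacings, and found it to improve power in simulations. This raises a basic question: *which omnibus tests can be replaced by a test of no larger size that is at least as powerful against every alternative, and more powerful against some?* Such tests are called inadmissible.

For a normal mean in finitely many dimensions the answer is classical. A test is admissible if and only if it agrees almost everywhere with a test whose acceptance region is convex (Birnbaum, 1955; Stein, 1956). For other finite-dimensional exponential families, see Matthes and Truax (1967) and Cohen and Sackrowitz (1987). The limiting power of the Kolmogorov-Smirnov test, including its admissibility, is treated by Milbrodt and Strasser (1990), and general limits on power are given by Janssen (2000). We are not aware of a characterization for the nonparametric problem. This paper has three goals.

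The first goal is a finite-sample criterion, for continuous symmetric statistics and absolutely continuous alternatives. It is found that the relevant notion of convexity compares a sample only with its own bootstrap resamples.

The second goal is to apply this criterion to Liu's tests. The Anderson-Darling and Zhang weights turn out to be the two ends of the range of power weights that are admissible at all sample sizes and levels. Circularization makes all positive weights admissible, but it cannot uniformly improve a parent test in that range.

The final goal is to understand the large-sample problem. The Gaussian quadratic form behind the circularized Zhang test has eigenvalues of order $1/k$, so it converges only after centering. Stein's half-space argument does not reach such statistics. We show that this quadratic test is admissible. We also show that at exactly this rate of decay, within a family of periodogram statistics, convexity stops being sufficient. This is the main result of the paper.

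Section 2 gives the finite-sample criterion, and Section 3 applies it to reweighted and circularized tests. Section 4 presents the large-sample results. Section 5 closes with some remarks. The proofs are in the Appendix.

## 2 Admissibility in Finite Samples

### 2.1 Intuitions and definition

Under $H_0$ the $U_i$ are uniform on $(0,1)$. The alternatives are all the other distributions on $(0,1)$ that have a density. Singular alternatives are left out because a test can be improved against them by changing it on a null set.

A test is a measurable function $\phi$ with values in $[0,1]$, the probability of rejection. A test $\psi$ is *as good as* $\phi$ if its size is no larger and its power is nowhere smaller. The test $\phi$ is *admissible* if every such $\psi$ has the same size and power as $\phi$.

Consider $n=2$. Take two short intervals of equal length around points $x_1\ne x_2$, with true probabilities $z_1$ and $z_2$. Suppose that a test rejects near $(x_1,x_2)$ but accepts near $(x_1,x_1)$ and $(x_2,x_2)$. Moving rejection probability from the first configuration to the other two changes the power by a positive multiple of $(z_1-z_2)^2$. This is zero under $H_0$ and is never negative.

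In general, a *count vector* is a vector $m$ of $n$ nonnegative integers with sum $n$. For a sample $x\in(0,1)^n$, the *resample* $x^m$ contains $m_i$ copies of $x_i$. Call a set $\mathcal S$ of count vectors *balanced* if its convex hull contains $\mathbf 1=(1,\dots,1)$. The empirical distribution of $x$ is then an average of those of the $x^m$, $m\in\mathcal S$.

**Definition 2.1.** The *resampling envelope* of a symmetric statistic $T$ is

$$T^*(x)=\min_{\mathcal S\ \text{balanced}}\ \max_{m\in\mathcal S}\ T(x^m).$$

Taking $\mathcal S=\{\mathbf 1\}$ shows that $T^*\le T$. If $T$ is continuous, so is $T^*$.

### 2.2 The criterion

**Theorem 1.** *Let $T:(0,1)^n\to(-\infty,\infty]$ be continuous and symmetric, and let $\phi_c=1\{T>c\}$ for real $c$.*

*(a) If $T^*(x)<c<T(x)$ for some $x$, then $\phi_c$ is inadmissible.*

*(b) If $P_0(T^*\le c<T)=0$, then $\phi_c$ is admissible. Moreover, every symmetric test as good as $\phi_c$ equals $\phi_c$ almost everywhere.*

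*(c) If $P_0(T^*=c)=0$, which holds for all but countably many $c$, the condition in (b) is also necessary. The tests $\phi_c$ are admissible for every $c$ if and only if $T^*=T$.*

The proof is given in Appendix A.1. Part (b) adapts Stein's tilting argument, and part (a) uses the inequality of arithmetic and geometric means. A statistic that is convex in the empirical distribution satisfies $T^*=T$. Thus the Kolmogorov-Smirnov, Kuiper, Cramér-von Mises, Watson and Anderson-Darling tests are admissible at every sample size and level.

**Remark 2.1.** The proof of (a) only needs the test to reject near $x$ and to accept near a balanced set of resamples. Consider, for example, the modified higher criticism of Donoho and Jin (2004). It is the maximum of

$$\sqrt n\,(i/n-U_{(i)})\big/\sqrt{U_{(i)}(1-U_{(i)})}$$

over those $i\le n/2$ with $U_{(i)}\ge1/n$. Let $2\le c\le n/2-2$, and let $k$ be the least integer with $k-1>c\sqrt{1-1/n}$, so that $3\le k\le n/2$. Place $k-1$ points below $1/n$, the next just above $1/n$, and the rest above $1/2$. This sample is rejected. With $e_i$ denoting unit vectors, its two resamples $\mathbf 1\pm(e_k+e_{k+1}-e_1-e_2)$ are accepted. Both decisions persist in neighborhoods, so the test is inadmissible.

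## 3 Reweighted and Circularized Tests

### 3.1 Reweighted Anderson-Darling tests

The weights in (1.1) are attached to ranks, so the statistic need not be convex in the empirical distribution. Write $v_i=w_i\mu_i(1-\mu_i)$.

**Theorem 2.** *Consider the tests $1\{R_n^2(w)>c\}$ with positive weights.*

*(a) If $v_i\mu_i$ is nondecreasing and $v_i(1-\mu_i)$ is nonincreasing in $i$, the test is admissible for every $c$.*

*(b) Let $w_i=[\mu_i(1-\mu_i)]^{-\gamma}$. The test is admissible for every $n$ and $c$ if and only if $1\le\gamma\le2$.*

*(c) For these weights with $\gamma>2$, there is an $\alpha_0(\gamma)>0$ such that, for all large $n$, the test is inadmissible whenever its size is at most $\alpha_0(\gamma)$. One may take $\alpha_0(3)=0.2$.*

The proof is given in Appendix A.2. Part (a) holds for any plotting positions $\mu_i\in(0,1)$, and so it covers $Z_A$ itself. The theorem gives a second reason for the exponent $\gamma=2$ that Liu obtained by minimizing variance: it is the heaviest power weighting of the tails that is always admissible.

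### 3.2 Circularized tests

Set $U_{(0)}=0$ and join the ends of the unit interval, so that the data become $n+1$ points on a circle. Circularization cuts the circle at each of these points in turn and evaluates the statistic on the remaining $n$ points. It then takes the average or the maximum of the $n+1$ values.

**Theorem 3.** *For any positive weights, the average-pooled and max-pooled versions of $R_n^2(w)$ give admissible tests for every $n$ and $c$. Suppose also that the weights satisfy Theorem 2(a), and that the parent test and a circularized test have the same size. Then either the two tests agree almost everywhere, or each is strictly more powerful than the other against some density.*

The proof is given in Appendix A.3. It rests on the fact that circularized tests reject all tied samples. Since finite-sample admissibility can depend on events of very small probability, it is natural to ask what remains as $n\to\infty$.

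## 4 Large-Sample Results

### 4.1 The limit experiment

Define the empirical Fourier coefficients

$$\xi_{n,k}=\sqrt{\frac{2}{n+1}}\ \sum_{i=0}^n\big(\cos2\pi kU_{(i)},\ \sin2\pi kU_{(i)}\big),\qquad k=1,2,\dots$$

Their lengths do not depend on where the circle is cut. Consider the densities $1+g/\sqrt n$, with $g$ bounded and of integral zero. Under these, the coefficients converge in distribution to independent vectors

$$\xi_k\sim N_2(\theta_k,I),\qquad k=1,2,\dots,\tag{4.1}$$

where the $\theta_k$ are the Fourier coefficients of $g$. The limit problem is to test $\theta=0$ against all nonzero $\theta\in\ell^2$. Write $Y_k=|\xi_k|^2/2$ for the periodogram ordinates, which are standard exponential under $H_0$.

**Theorem 4.** *In the experiment (4.1):*

*(a) An admissible test is almost surely nonrandomized. For every $v\in\ell^2$ and almost every $x$, it accepts at $x$ if it accepts at both $x+v$ and $x-v$.*

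*(b) A test is admissible if its rejection region is a countable union of half-spaces $\{\langle v,\xi\rangle>b\}$ with $v\in\ell^2$.*

*(c) If $\lambda_k\ge0$ and $\sum\lambda_k^2<\infty$, the test $1\{\sum\lambda_k(Y_k-1)>c\}$ is admissible.*

The proof is given in Appendix A.4. Parts (a) and (b) are the arguments of Birnbaum and Stein, carried over to (4.1).

Part (c) covers the Gaussian forms of the average-pooled tests. For the periodic Brownian bridge $\mathcal B$ whose derivative has the Fourier coefficients $\xi_k$,

$$\int_0^1\!\!\int_0^1w(t)[\mathcal B(s+t)-\mathcal B(s)]^2\,ds\,dt=2\sum_k\lambda_kY_k,\qquad\lambda_k=\int_0^1w(t)\frac{\sin^2\pi kt}{(\pi k)^2}\,dt.$$

For $w(t)=[t(1-t)]^{-2}$ we have $\lambda_k\sim1/k$. The series must then be centered, and its rejection region contains no half-space that depends on finitely many coordinates.

### 4.2 Convexity is not sufficient

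For $p>1/2$ and $1/2\le\beta\le1$, let

$$S_{p,\beta}=\sum_{k=1}^\infty k^{-p}\big[Y_k^\beta-\Gamma(1+\beta)\big].\tag{4.2}$$

The series converges almost surely. We define it everywhere as the upper limit of its partial sums. These sums are convex in $\xi$, so the acceptance region $\{S_{p,\beta}\le c\}$ is convex.

The case $(p,\beta)=(2,1)$ is the limit of Watson's test. The case $(1,1)$ has the eigenvalue decay of the circularized Zhang test. The case $(1,1/2)$ corresponds to $\sum|\xi_k|/k$, the sum in the Erdős-Turán discrepancy bound.

**Theorem 5.** *Let $p>1/2$, $1/2\le\beta\le1$ and $c\in\mathbb R$. Let $\phi=1\{S_{p,\beta}>c\}$ have size $\alpha$. Then $\phi$ is admissible in (4.1) if and only if $p>1$ or $\beta=1$.*

*If $p\le1$ and $\beta<1$, then for every $\varepsilon>0$ there is a test $\psi$, depending only on the $Y_k$, such that*

$$E_0\psi=\alpha,\qquad E_\theta\psi>E_\theta\phi\ \text{ for all }\theta\ne0,\qquad\sup_\theta\,(E_\theta\psi-E_\theta\phi)>1-\alpha-\varepsilon.$$

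The proof is given in Appendix A.5. It has three ideas.

1. Single out a remote frequency $K$. When it carries no signal, its term is pure noise. Power is gained by moving rejection probability to samples where this term is small and the remaining sum is larger.
2. When it does carry signal, the resulting loss is repaid by a little extra rejection at very large $Y_K$. This is cheap because $Y_K^\beta$ grows more slowly than $Y_K$.
3. In finitely many dimensions the exchange fails at very distant alternatives. For $p\le1$, however, such alternatives can reach the acceptance boundary only by distorting very many coordinates. The distortion is visible in the data, and we withdraw rejection only from samples that do not show it.

**Remark 4.1.** The large gain in Theorem 5 uses the power enhancement idea of Fan, Liao and Yao (2015); see also Kock and Preinerstorfer (2019). In that literature the added size vanishes along a sequence of experiments. Here there is one experiment, all of whose laws are mutually absolutely continuous, and the added size must be paid for exactly.

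Theorem 5 has the following consequence for samples, proved in Appendix A.6.

**Corollary 1.** *Let $1/2<p\le1$, $1/2\le\beta<1$ and $c\in\mathbb R$. Let $S_n$ be (4.2), computed from the $\xi_{n,k}$ and truncated at $k\le r_n$. There is a sequence $r_n\to\infty$ for which the tests $1\{S_n>c\}$ have both of these properties:*

*(a) They are admissible for every $n$.*

*(b) Another sequence of tests has the same limiting size and strictly larger limiting power against $1+g/\sqrt n$, for every bounded $g$ with $\int g=0<\int g^2$.*

## 5 Concluding Remarks

This paper examined when an omnibus test can be uniformly improved. In finite samples the answer, for continuous statistics, is given by the resampling envelope. It shows that circularizing Anderson-Darling or Zhang redistributes power. In the Gaussian limit, convexity is necessary in the sense of Theorem 4(a), but it is not sufficient. Among the statistics (4.2) with the decay of the circularized Zhang test, only the quadratic one is admissible.

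The improved tests are existence results and are not proposed for routine use. The gain in Theorem 1(a), in particular, can be very small. We have not proved weak convergence of Liu's circularized statistics; Theorem 4(c) concerns their Gaussian forms.

Three problems remain open: the case $\beta>1$ of Theorem 5, a description of all admissible tests in (4.1), and null hypotheses with unknown parameters.

## Appendix A: Proofs of Theorems

### A.1 Proof of Theorem 1

For disjoint intervals $E_1,\dots,E_n$, let $C_m$ be the event that $E_i$ contains exactly $m_i$ observations for every $i$. If $E_i$ has probability $z_i$, then $P(C_m)=\binom nmz^m$, where $\binom nm$ is the multinomial coefficient and $z^m=\prod z_i^{m_i}$.

(a) By continuity we may take the coordinates of $x$ distinct. Write $\mathbf 1=\sum_{m\in\mathcal S}b_mm$, a convex combination with $b_m>0$ and $T(x^m)<c$. Choose disjoint intervals $E_i\ni x_i$ of equal length, so short that $T>c$ on $C_{\mathbf 1}$ and $T<c$ on $C_m$ for $m\in\mathcal S$. Then

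$$\psi=\phi_c+\sum_{m\in\mathcal S}b_m\binom nm^{-1}1_{C_m}-\frac1{n!}1_{C_{\mathbf 1}}$$

is a test. By the weighted inequality of arithmetic and geometric means,

$$E(\psi-\phi_c)=\sum_{m\in\mathcal S} b_mz^m-z^{\mathbf 1}\ge0,$$

with equality under $H_0$. Any $m\in\mathcal S$ has a zero entry $m_i$. The inequality is strict when that $z_i$ is zero and the others are positive.

(b) Symmetrizing a test preserves its size and power. So let $\psi$ be symmetric and as good as $\phi_c$, and put $h=\psi-\phi_c$. Then $h\le0$ on $\{T>c\}$ and $h\ge0$ elsewhere.

Let $x$ have distinct coordinates and $T^*(x)>c$. The set $\mathcal A=\{m:T(x^m)\le c\}$ is not balanced. Hence there is a $g\in\mathbb R^n$ with $\langle g,m-\mathbf 1\rangle<0$ for all $m\in\mathcal A$. Choose disjoint open intervals $E_i\ni x_i$ so short that $T>c$ on $C_m$ for every $m\notin\mathcal A$. The density proportional to $\sum e^{tg_i}1_{E_i}$ gives

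$$0\le\sum_me^{t\langle g,m-\mathbf 1\rangle}\int_{C_m}h\ \le\int_{C_{\mathbf 1}}h+\sum_{m\in\mathcal A}e^{t\langle g,m-\mathbf 1\rangle}.$$

Letting $t\to\infty$ shows that $h=0$ almost everywhere on $C_{\mathbf 1}$. Countably many such sets cover almost all of $\{T>c\}$. Thus $h\ge0$ almost everywhere, and $E_0h\le0$ forces $h=0$.

(c) If $P_0(T^*=c)=0$ and the condition in (b) fails, then (a) applies. If $T^*(x)<T(x)$ for some $x$, then (a) applies to any $c$ strictly between these values. If $T^*=T$, then (b) applies to every $c$. ∎

### A.2 Proof of Theorem 2

Write $T=R_n^2(w)=\sum\rho_i(U_{(i)})$, where $\rho_i(u)=2v_i\mathrm{KL}(\mu_i,u)$. Then

$$\rho_i'(u)-\rho_{i+1}'(u)=\frac{2\ell_i(u)}{u(1-u)},\qquad\ell_i(u)=v_i(u-\mu_i)-v_{i+1}(u-\mu_{i+1}).$$

(a) The hypotheses say that the affine function $\ell_i$ is nonnegative at $0$ and $1$, hence on $[0,1]$. For $x_1\le\dots\le x_n$ and $s_j=m_1+\dots+m_j$,

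$$T(x^m)=\sum_i\rho_i(x_n)-\sum_{j<n}\ \sum_{i\le s_j}\big[\rho_i(x_{j+1})-\rho_i(x_j)\big].$$

The bracket is nonincreasing in $i$, so the inner sum is concave in $s_j$. Thus $T(x^m)$ extends to a convex function of $m$, and $T^*=T$.

(b) Here $v_i\mu_i=\mu_i^{2-\gamma}(1-\mu_i)^{1-\gamma}$, and the weights are symmetric. So (a) applies when $1\le\gamma\le2$.

For the converse, let $n\ge4$ and suppose that $\ell_1<0$ on some interval $[x_1,x_2]\subset(0,1/2)$. Put $x_{n-1}=1-x_2$ and $x_n=1-x_1$, with the other points between $x_2$ and $x_{n-1}$. The count vectors

$$(2,0,1,\dots,1,2,0)\quad\text{and}\quad(0,2,1,\dots,1,0,2)$$

average to $\mathbf 1$. Since $\rho_{n+1-i}(1-u)=\rho_i(u)$, both give

$$T(x^m)=T(x)+\int_{x_1}^{x_2}(\rho_1'-\rho_2')\,du<T(x).\tag{A.1}$$

Hence $T^*\ne T$. As $n\to\infty$, $v_2/v_1\to2^{1-\gamma}$. For large $n$ we therefore have $\ell_1(1/4)<0$ if $\gamma<1$, and $\ell_1(0)<0$ if $\gamma>2$. In both cases the required interval exists.

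(c) Let $N=n+1$, $H(s)=s-1-\ln s$ and $s_\gamma=(1-2^{2-\gamma})/(1-2^{1-\gamma})$. Fix $0<s'<s''<s_\gamma$. For large $n$, $\ell_1<0$ on $[0,s''/N]$. In the configuration above, take $x_1=s'/N$, $x_2=s''/N$, and $x_i=\mu_i$ for $3\le i\le n-2$. Then

$$\frac{NT(x)}{2v_1}\to c_0=2\big[H(s')+2^{2-\gamma}H(s''/2)\big].$$

Under $H_0$, $NT/(2v_1)\ge N\,\mathrm{KL}(\mu_1,U_{(1)})$, which converges in distribution to $H(E)$ with $E$ standard exponential. Take $0<\alpha_0<P(H(E)>c_0)$. For large $n$, a test of size at most $\alpha_0$ has $c>T(x)$.

Now lower $x_1$, keeping $x_n=1-x_1$. Then $T(x)$ rises continuously to infinity while the gap in (A.1) widens. At some point $T^*(x)<c<T(x)$, and Theorem 1(a) applies.

For $\gamma=3$ we have $s_\gamma=2/3$, and $s',s''$ close to $2/3$ give $c_0<0.6<H(1/4)$. Finally, $P(E<1/4)>0.2$. ∎

### A.3 Proof of Theorem 3

A tie makes the first order statistic equal to zero for one of the cuts. Both pooled statistics are therefore continuous with values in $[0,\infty]$, and are infinite on tied samples. Every resample with $m\ne\mathbf 1$ has a tie, so $T^*=T$. Both claims now follow from Theorem 1(b). ∎

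### A.4 Proof of Theorem 4

(a) Let $v\ne0$. Suppose that, for some $\delta>0$, the set

$$E=\{x:\ \phi(x)>\delta,\ \ \phi(x+v)<1-\delta,\ \ \phi(x-v)<1-\delta,\ \ |\langle v,x\rangle|\le1/\delta\}$$

has positive probability. By the Cameron-Martin formula, the translates of the measure $1_EP_0$ by $\pm v$ have bounded densities $g_\pm$. Put $h=(g_++g_-)/2-1_E$. Then $\phi+\tau h$ is a test for small $\tau>0$, and

$$E_\theta h=(\cosh\langle\theta,v\rangle-1)P_\theta(E).$$

So $\phi$ is inadmissible.

An admissible test thus has $\phi(x)=0$ at almost every $x$ with $\phi(x\pm v)<1$. Let $v\to0$ along one coordinate. Translation is continuous in probability, so $P_0(0<\phi<1)=0$.

(b), (c) Let $\psi$ be as good as $\phi$, and let $h^\pm$ be the positive and negative parts of $\psi-\phi$. Then $h^+$ vanishes on the rejection region and $h^-$ vanishes off it. It suffices to show that $h^-=0$, since the size constraint then gives $h^+=0$. For all $\theta$,

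$$E_0\big[h^-e^{\langle\theta,\xi\rangle}\big]\le E_0\big[h^+e^{\langle\theta,\xi\rangle}\big].\tag{A.2}$$

For (b), take $\theta=tv$. The right side is at most $e^{tb}$. Letting $t\to\infty$ gives $h^-=0$ on $\{\langle v,\xi\rangle>b\}$.

For (c), let $Q$ be the centered series and $Q_r$ its $r$th partial sum. Integrate (A.2) over independent $\theta_k\sim N_2(0,t\lambda_kI)$, $k\le r$. This gives

$$E_0[h^-e^{tQ_r}]\le E_0[1\{Q\le c\}e^{tQ_r}]\le e^{tc}E_0e^{-t(Q-Q_r)}\le\exp\Big(tc+\frac{t^2}2\sum_{k>r}\lambda_k^2\Big).$$

By Fatou's lemma, $E_0[h^-e^{t(Q-c)}]\le1$ for every $t>0$. Hence $h^-=0$ on $\{Q>c\}$. ∎

### A.5 Proof of Theorem 5

The case $\beta=1$ is Theorem 4(c). If $p>1$, the statistic is, up to a finite constant, an increasing limit of convex functions of finitely many coordinates. Theorem 4(b) then applies.

From now on let $p\le1$ and $\beta<1$. Write

$$a_k=k^{-p},\qquad W_k=Y_k^\beta,\qquad\nu=\Gamma(1+\beta)<1,\qquad S=\sum a_k(W_k-\nu).$$

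**Step 1. Reduction and notation.** For a finitely supported sequence $J$ of nonnegative integers, let $P_J$ make the $Y_k$ independent Gamma$(1+J_k)$ variables. Its density with respect to $P_0$ is $\prod Y_k^{J_k}/J_k!$. Under $\theta$, the law of $(Y_k)$ is the mixture of the $P_J$ over independent $J_k\sim\text{Poisson}(|\theta_k|^2/2)$. For the power inequality it therefore suffices to obtain $E_J\psi>E_J\phi$ for every $J\ne0$.

We use two facts about log-concave laws. They are closed under convolution and weak limits (Saumard and Wellner, 2014). Also, a log-concave density $f$ with standard deviation $\sigma$ satisfies

$$1/\sqrt{12}\le\sigma\sup f\le1\tag{A.3}$$

(Bobkov and Chistyakov, 2015).

When $J_k=j$, the density of $W_k$ is proportional to $w^{(j+1)/\beta-1}\exp(-w^{1/\beta})$, which is log-concave. Its mean $\nu_j=\Gamma(j+1+\beta)/j!$ satisfies $\nu_j\le(j+1)^\beta$ and $0<\nu_{j+1}-\nu_j\le1$. For $j\ge1$, both $\nu_j-\nu$ and the $L^2$ norm of $W_k-\nu$ are of exact order $j^\beta$.

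Each $W_k$ has a density of bounded variation, so its characteristic function is $O(1/|t|)$. Any sum of five or more terms of $S$ thus has a log-concave density with three bounded derivatives. Let $u$ be the null density of the sum of the first five terms. A subseries whose weights have infinite sum has support $\mathbb R$, and hence a positive density. Every subseries $V$ has $Ee^{-tV}<\infty$ for all $t>0$, because $W_k\ge0$ and $\sum a_k^2<\infty$.

Fix a large index $K$, and put

$$a=a_K,\qquad S'=S-a(W_K-\nu),\qquad D=E_JS'.$$

Let $f_J$ be the density of $S'$ under $P_J$, and let $\Lambda_J=f_J/f_0$ and $\mathcal I=[c-1,c+1]$. Until Step 5, $C$ and $\kappa$ denote positive constants that may change from line to line but do not depend on $J$ or $K$. Note that

$$\sum_{k\ne K}a_kJ_k^\beta\le CD.\tag{A.4}$$

**Step 2. A quantitative monotone likelihood ratio.**

**Lemma 1.** *For every sufficiently small $d>0$, the following hold on $\mathcal I$ for all large $K$ and all $J$.*

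*(a) If $D\le d$, then $|\Lambda_J-1|\le CD\le1/2$ and $\Lambda_J'\ge\kappa D$.*

*(b) If $D>d$, then $(\ln\Lambda_J)'\ge\kappa$.*

*Proof.* Let $f$ be the null density of $S$. Split $S$ into its odd and even terms, with densities $g_1$ and $g_2$. We have $f'=g_1'*g_2=g_1*g_2'$ and $f''=g_1'*g_2'$. Therefore

$$(\ln f)''(y)=\mathrm{Cov}\big[(\ln g_1)'(y-Z),\ (\ln g_2)'(Z)\big],$$

where $Z$ has density $g_1(y-z)g_2(z)/f(y)$. The two functions of $Z$ are nonconstant and monotone in opposite directions. Hence $(\ln f)''<0$ everywhere.

As $K\to\infty$, $f_0$ and its first two derivatives converge uniformly to those of $f$. So $f_0\ge\kappa$ and $(\ln f_0)''\le-\kappa$ on $\mathcal I$.

(a) For small $d$, (A.4) forces $J_1=\dots=J_5=0$. Let $V$ be the sum of the terms of $S'$ with $J_k\ge1$. Its mean is $D$ under $P_J$ and $0$ under $P_0$, and its $L^2$ norm is at most $CD$ under both.

The density of $S'-V$ is the same under both laws, and its first three derivatives are bounded by the suprema of those of $u$. Taylor expansion in $V$ gives

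$$f_J=f_0-Df_0'+O(D^2),\qquad f_J'=f_0'-Df_0''+O(D^2).$$

Thus $\Lambda_J=1+O(D)$ and $\Lambda_J'=-D(\ln f_0)''+O(D^2)$, which proves (a).

(b) Let $e_k$ be the $k$th unit sequence, $k\ne K$, and let $g$ be the density under $P_J$ of $S'$ without its $k$th term. The ratio $f_{J+e_k}(y)/f_J(y)$ equals $E_J[Y_k\mid S'=y]/(J_k+1)$. Its derivative is

$$\frac1{J_k+1}\,\mathrm{Cov}_J\big[Y_k,\ (\ln g)'(y-a_k(W_k-\nu))\ \big|\ S'=y\big].$$

Both entries are nondecreasing in $W_k$. The second is not constant, since an exactly exponential left tail of $g$ would contradict the exponential moments in Step 1. So the derivative is positive, and $(\ln\Lambda_J)'$ is nondecreasing in each coordinate of $J$.

The same argument applies to $S$ in place of $S'$. By uniform convergence, for each fixed $k$, the function $(\ln\Lambda_{e_k})'$ is bounded away from zero on $\mathcal I$ for large $K$.

Choose $k_0$ with $a_{k_0}\le d/2$. If $J_k\ge1$ for some $k\le k_0$, compare $J$ with $e_k$. Otherwise lower $J$ one unit at a time. Each step lowers $D$ by at most $d/2$, so we reach a sequence with $d/2\le D\le d$, to which (a) applies. ∎

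**Step 3. An event that screens out distant alternatives.** Since $\nu<1$, we can choose $\nu<w_-<w_+<1$. Choose also $0<\sigma_0\le1/2$ with $w_+e^{4\sigma_0}<1$. Let $q=P_0(w_-\le W_1\le w_+)$.

Tilt the law of $W_k$ under $J_k=j$ by $e^{-\sigma W_k}$, where $\sigma_0/2\le\sigma\le2\sigma_0$. By Jensen's inequality, the tilted density is at most $w^{j/\beta}e^{\sigma(\nu_j-w)}$ times the null density. On $[w_-,w_+]$ this factor is at most $e^{-\sigma_0(w_--\nu)/2}$ if $j=0$, and at most $(w_+e^{4\sigma_0})^j$ if $j\ge1$. Hence there is a $\delta>0$ such that, for all these $j$ and $\sigma$,

$$\text{the tilted probability of }[w_-,w_+]\text{ is at most }(1-3\delta)q.\tag{A.5}$$

Define the blocks $I_l=\{k\ne K:2^{-l-1}<a_k\le2^{-l}\}$. Because $p\le1$, we have $|I_l|\ge2^{l-1}$ for $l\ge2$. Let $N_l$ be the number of $k\in I_l$ with $W_k\in[w_-,w_+]$. Put

$$\omega=a^{(1-\beta)/2},\qquad t_0=\omega^{-1/2},\qquad G=\big\{N_l\ge(1-\delta)q|I_l|\text{ for all }l\text{ with }2^l\ge t_0\big\}.$$

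By Hoeffding's inequality, $P_0(G^c)$ is smaller than any power of $a$ as $K\to\infty$. For large $K$, the event $G$ does not involve the first five coordinates. Let $f_J^G$ be the continuous density of $P_J(S'\in\cdot\,,G)$, and let $\Lambda_J^G=f_J^G/f_0^G$.

We need a coupling for $D\le d$. Realize $P_0$ and $P_J$ on one space, independently over $k$, so that the coordinates with $J_k=0$ agree. The two values of $S'$ differ by a variable $\Delta$ with $\|\Delta\|_2\le CD$.

Call a block *touched* if $J$ is nonzero somewhere on it. By (A.4), $\sum_{\text{touched}}2^{-l}\le CD$. Also by (A.4), for small $d$ at most $\delta q|I_l|/2$ coordinates of $J$ in $I_l$ are nonzero. The two values of $1_G$ can therefore differ only if a touched block with $2^l\ge t_0$ has a null count below $(1-\delta/2)q|I_l|$. The probability of this is at most

$$CD\sup_{2^l\ge t_0}2^le^{-\kappa|I_l|}=D\cdot o(a^2).\tag{A.6}$$

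We now fix $d$ small enough for this and for Lemma 1.

**Lemma 2.** *For all large $K$, all $J$, and $y,y'\in\mathcal I$:*

*(a) $\Lambda_J^G(y)\le[1+a^2\min(D,1)]\,\Lambda_J(y)$.*

*(b) If $y'\le y\le y'+\omega$, then $\Lambda_J^G(y)\le2\Lambda_J(y')$.*

*Proof.* (a) Let $r_J=f_J-f_J^G$. Then $r_0\le P_0(G^c)\sup u=o(a^2)$. This proves the claim for $D>d$.

For $D\le d$, condition on all but the first five coordinates and use the coupling. By the Cauchy-Schwarz inequality and (A.6),

$$|r_J-r_0|\le C\|\Delta\|_2\,P_0(G^c)^{1/2}+D\cdot o(a^2)=D\cdot o(a^2).$$

The claim follows from Lemma 1(a) and the identity

$$\Lambda_J^G-\Lambda_J=\frac{\Lambda_Jr_0-r_J}{f_0-r_0}.$$

(b) Since $f_0(y')/f_0^G(y)\to1$ uniformly, it suffices to show that $f_J^G(y)\le\frac32f_J(y')$. Let $t=(\ln f_J)'(y')$. If $t\le t_0$, log-concavity gives $f_J(y)\le e^{t_0\omega}f_J(y')$, and $t_0\omega\to0$.

Suppose that $t>t_0$, and tilt $P_J$ by $e^{-tS'}$. The terms remain independent and log-concave. Write $\tilde f$ and $\tilde f^G$ for the tilted versions of $f_J$ and $f_J^G$. By the choice of $t$, the density $\tilde f$ has its maximum at $y'$.

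Choose $l$ with $\sigma_0<t2^{-l}\le2\sigma_0$. Then $t_0<t\le2^l\le2|I_l|$, and (A.5) applies to every $k\in I_l$. Let $k^*$ index a term of largest tilted variance in $I_l$.

On $G$, at least $(1-\delta)q|I_l|-1$ of the $W_k$ with $k\in I_l\setminus\{k^*\}$ lie in $[w_-,w_+]$. By (A.5) and Hoeffding's inequality, this event has tilted probability at most $e^{-\kappa|I_l|}$.

The sum of the terms of $S'$ outside $I_l\setminus\{k^*\}$ is independent of this event. It carries at least a fraction $1/|I_l|$ of the tilted variance of $S'$. By (A.3), its density is at most $\sqrt{12|I_l|}\,\tilde f(y')$. Therefore

$$\tilde f^G(y)\le\sqrt{12|I_l|}\ e^{-\kappa|I_l|}\,\tilde f(y').$$

Undoing the tilt costs a factor $e^{t(y-y')}\le e^{2\omega|I_l|}$. Since $\omega\to0$ and $|I_l|\ge t_0/2\to\infty$, we obtain $f_J^G(y)\le f_J(y')$ for large $K$. ∎

**Step 4. The exchange.** Put

$$M=\omega/a,\qquad\zeta=4(4/M)^{1/\beta}.$$

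Since $\beta<1$, we have $\zeta=o(a)$. Let $X=(c+a\nu-S')/a$, so that $\phi$ rejects exactly when $W_K>X$. For an interval $E$, write $\chi_E=1\{W_K\in E\}/P_0(W_K\in E)$. Define

$$h_1=\chi_{[0,1]}\frac{1\{1\le X<2\}}{af_0(S')},\qquad h_2=\chi_{[3,4]}\frac{1\{2\le X<3\}\,1_G}{af_0^G(S')},\qquad h_3=\chi_{[M,M+1]}\frac{1\{M+1\le X<M+2\}}{af_0(S')}.$$

These functions are bounded and have null mean one. The function $h_+=(1-\zeta)h_1+\zeta h_3$ is supported where $\phi$ accepts, and $h_2$ is supported where $\phi$ rejects. With $\bar D=\min(E_JS,1)$, we claim that for large $K$ and all $J$,

$$E_Jh_+\ge(1+\kappa a\bar D)\,E_Jh_2.\tag{A.7}$$

For $0\le z<1$, let $y_1,y_2,y_3$ be the values of $S'$ at which $X$ equals $1+z$, $2+z$ and $M+1+z$. They lie in $\mathcal I$, and they satisfy $y_1=y_2+a$ and $y_3\le y_2\le y_3+\omega$.

Let $j=J_K$. Each $E_Jh_i$ is a product of two factors. The first is the null mean of $W_K^{j/\beta}/j!$, given that $W_K$ lies in the corresponding interval. The second is the integral over $z$ of $\Lambda_J(y_1)$, $\Lambda_J^G(y_2)$ or $\Lambda_J(y_3)$, respectively.

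If $j\ge1$, Lemma 2(b) gives

$$\zeta E_Jh_3\ge\tfrac12\,\zeta\,(M/4)^{j/\beta}E_Jh_2\ge2E_Jh_2,$$

which implies (A.7).

If $j=0$, the first factors equal one and $\bar D=\min(D,1)$. When $D>d$, Lemma 1(b) gives

$$(1-\zeta)\Lambda_J(y_1)\ge(1-\zeta)e^{\kappa a}\Lambda_J(y_2).$$

When $D\le d$, Lemma 1(a) gives

$$(1-\zeta)\Lambda_J(y_1)+\zeta\Lambda_J(y_3)\ge\Lambda_J(y_2)+(\kappa a-C\zeta)D.$$

In both cases, $\zeta=o(a)$ and Lemma 2(a) yield (A.7).

Now fix $K$, and fix $\tau>0$ with $\tau h_+\le1$ and $2\tau h_2\le1$. For $J\ne0$, both $\bar D$ and $E_Jh_2$ are positive. So the test $\phi+\tau(h_+-h_2)$ has size $\alpha$ and is strictly more powerful than $\phi$ at every $\theta\ne0$. This proves inadmissibility.

**Step 5. A large gain.** Constants may now depend on $K$. Take a much larger index $L$, and let $B=\{Y_L>L^{1/4}\}$ and $b=P_0(B)=\exp(-L^{1/4})$. For $0\le\eta\le1$, define the tests

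$$\psi_\eta=\phi+\tau[h_+-(1+\eta)h_2],\qquad\psi=\psi_\eta+(1-\psi_\eta)1_B.$$

By continuity there is an $\eta\in[0,b/\tau]$ with $E_0[(1-\psi_\eta)1_B]=\tau\eta$. For this $\eta$ we have $E_0\psi=\alpha$. By (A.7),

$$E_J(\psi-\phi)\ge\tau(\kappa a\bar D-\eta)E_Jh_2+E_J[(1-\psi_\eta)1_B].\tag{A.8}$$

This is positive if $\kappa a\bar D>\eta$.

Otherwise $\bar D\le Cb$. For large $L$, the sequence $J$ is then supported beyond $K$ and beyond the block containing $L$, and $\bar D=D\le d$. Both $\psi_\eta$ and $h_2$ are bounded functions of $(S',W_K,1_G)$.

By the coupling and the integrability of $u'$, the laws of this triple under $P_J$ and $P_0$ differ by at most $CD$ in total variation. The same holds conditionally on $B$, because $\Delta$ and the touched blocks are independent of $Y_L$. Thus

$$|E_Jh_2-1|\le CD,\qquad E_J[(1-\psi_\eta)1_B]\ge\tau\eta-CbD.$$

For large $L$, the right side of (A.8) is therefore at least $(\tau\kappa a/2-Cb)D$, which is positive for $J\ne0$. Hence $E_\theta\psi>E_\theta\phi$ for every $\theta\ne0$.

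Finally, let $\theta$ vanish except for $|\theta_L|^2=4L^{1/4}$. As $L\to\infty$, $E_\theta\psi\ge P_\theta(B)\to1$. At the same time $a_LW_L\to0$ in probability, so $E_\theta\phi\to\alpha$. ∎

### A.6 Proof of Corollary 1

The statistic $S_n$ is continuous, symmetric and convex in the empirical distribution. So (a) follows from Theorem 1.

For (b), take $\psi$ from Theorem 5. Choose continuous tests $\psi^{(r)}$, depending on $\xi_1,\dots,\xi_r$, that converge to $\psi$ in $P_0$-probability. Under $H_0$, the sequence $\xi_n=(\xi_{n,k})_k$ converges in distribution to $\xi$ in the product topology. A diagonal argument gives $r_n\to\infty$ such that

$$\big(\xi_n,\ S_n,\ \psi^{(r_n)}(\xi_n)\big)\Rightarrow\big(\xi,\ S_{p,\beta},\ \psi(\xi)\big).$$

The log-likelihood ratio of $1+g/\sqrt n$ is $n^{-1/2}\sum g(U_i)-\frac12\int g^2+o_P(1)$. Approximating $g$ in $L^2$ by trigonometric polynomials shows that it converges, jointly with the triple above, to $\langle\theta,\xi\rangle-|\theta|^2/2$.

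Since $S_{p,\beta}$ has a density, Le Cam's third lemma shows that the powers of $1\{S_n>c\}$ and $\psi^{(r_n)}(\xi_n)$ converge to $E_\theta\phi$ and $E_\theta\psi$. Both sizes converge to $\alpha$. Theorem 5 completes the proof. ∎
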